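# Approximability of Optimal Patching in Clustered Malware Epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the mean-field model of a malware epidemic among $M$ types of nodes, optimal patching under concave costs is known to be a threshold policy: each type transmits at full rate and then stops. We determine how well the thresholds can be computed when damage is linear in the infection levels and patching costs are concave. Let $b$ be the largest expected number of malware contacts that a node can receive over the horizon. For non-replicative patching, and for replicative patching that always heals, a deterministic algorithm finds thresholds whose aggregate cost is within a factor $O(\log(2+b))$ of the optimum over all dynamic policies. The factor depends on nothing but $b$. The running time is polynomial in the input length and in the total event rate per node times the horizon. Conversely, for an absolute constant $c>0$ and every large constant $b$, achieving the factor $c\log b$ is NP-hard. When a replicative patch can fail to heal, a factor of order $\log M$ is NP-hard already at $b=16$.

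## I. Introduction

A patch contains a worm only if it reaches the right hosts in time, and every transmission of it consumes bandwidth and energy. In a heterogeneous network, an operator must decide which groups of hosts should distribute the patch, and for how long.

Eshghi, Khouzani, Sarkar and Venkatesh [1], extending the homogeneous analysis of [2], formulated this as an optimal control problem for a stratified epidemic. The malware and the patch travel over arbitrary, possibly different, networks of $M$ types. Using Pontryagin's Maximum Principle, they showed that under concave patching costs each type should patch at full rate up to a threshold time and then stop. Related structure theorems hold for multi-group vaccination [3], [4].

These theorems do not say how to find the thresholds. The remaining $M$-dimensional problem is not convex, and a solution of the maximum principle can be far from optimal (Remark 1). Existing guarantees, many of them surveyed in [5], concern other problems:

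- Convex programming handles spectral objectives [6], [7] and linear positive dynamics [8]. Linearization ignores saturation and can overstate the damage exponentially.
- For the nonlinear SIS steady state, the convex relaxations of [9] are exact under a sufficient condition on the costs.
- Cut-based algorithms treat deterministic spread on graphs [10].

Forward–backward iterations such as that of [11] do handle nonlinear dynamics, but without a global guarantee. We know of no earlier approximation guarantee or hardness theorem for the problem of [1].

We determine its approximability up to a constant factor for non-replicative patching and for replicative patching with full healing, assuming linear damage and concave patching costs. The governing parameter is
$$b=T\max_i\sum_j\beta_{ji},$$
where $T$ is the horizon and $\beta_{ji}$ are the malware contact rates. Roughly, $b$ counts the malware generations that fit in the horizon. After setting up the model (§II), we prove the following.

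1. Thresholds within a factor $O(\log(2+b))$ of the global optimum can be computed efficiently (§III). There is also a budgeted version, which comes within $1+\varepsilon$ of the least possible damage by enlarging the budget. Neither version exceeds the rate limits. In the non-replicative case we allow natural recovery, so the result covers multi-group SIR vaccination with cost proportional to effort.
2. The order $\log b$ is optimal unless P = NP (§IV).
3. The full-healing assumption cannot be dropped for replicative patching. Without it, no factor depending only on $b$ is possible unless P = NP (§V).

The algorithm traces a random infection back to its origin. We show that any substantially better policy must outpatch the current one on an initial segment of many such chains. Initial segments are nested, so about $\log b$ scales suffice to detect this. The outcome is a linear inequality satisfied by every substantially better policy, and it replaces the gradient.

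Alternating between scaling a solution and separating it follows the round-or-cut idea of Carr et al. [12]. Comparing epidemics through cumulative quantities is also used in [3]. The lower bound uses label partitions in the manner of Lund and Yannakakis [13].

## II. System Model and Objective Formulation

### A. Dynamics

Let $S_i$, $I_i$ and $R_i=1-S_i-I_i$ be the susceptible, infective and recovered fractions of type $i$, with initial values $S_i^0,I_i^0,R_i^0$. A control is a measurable map $\mathbf u:[0,T]\to[0,1]^M$. Writing $z_i=\sum_j\beta_{ji}I_j$, the dynamics are
$$
\begin{aligned}
\dot S_i&=-S_iz_i-S_i\sum_j\bar\beta_{ji}\rho_ju_j,\\
\dot I_i&=S_iz_i-I_i\sum_j\pi_{ji}\bar\beta_{ji}\rho_ju_j-\delta_iI_i .
\end{aligned}\tag{1}
$$
Here $\beta_{ji},\bar\beta_{ji}\ge0$ are the malware and patch contact rates, $\pi_{ji}\in[0,1]$ is the healing efficacy, and $\rho_j$ is the fraction of dispatchers in type $j$.

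- In **non-replicative** patching, $\rho_j=R_j^0$, and the natural recovery rates $\delta_i\ge0$ are arbitrary.
- In **replicative** patching, $\rho_j=R_j(t)$ and $\delta_i=0$.

**Full healing** means $\pi_{ji}=1$ for all $i,j$. With $\delta_i=0$, these are the two models of [1].

### B. The optimality objective

The damage and the patching cost are
$$
D(\mathbf u)=\int_0^T\sum_iw_iI_i\,dt,\qquad C(\mathbf u)=\sum_j\int_0^T\rho_jh_j(u_j)\,dt .
$$
We assume $w_i\ge0$, and that each $h_j$ is concave and non-decreasing with $h_j(0)=0$ and $c_j:=h_j(1)>0$. The $j$th summand of $C$ is the *spending* of type $j$. We do not treat the nonlinear damage, recovery reward or convex costs also allowed in [1].

**Problem Statement:** Minimize $J=D+C$. We write $J_{\rm opt}$ for the infimum.

The input consists of $T$, the rates, the efficacies, the initial state, the $w_i$ and the $c_j$, all rational. Put
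$$\Lambda=T\max_i\Big(\delta_i+\sum_j(\beta_{ji}+\bar\beta_{ji})\Big).$$
*Polynomial* always means polynomial in the input length and $\Lambda$, and in $1/\varepsilon$ when an accuracy $\varepsilon$ is given.

**Remark 1.** The maximum principle alone can lose a factor of order $b/\log b$. Take non-replicative patching with $T=1$, $I_1^0=R_1^0=1/2$, $S_2^0=1$, $\beta_{12}=2n$, $\bar\beta_{11}=2n^2$, $\pi_{11}=1$, $c_1=4n$ and $w_2=1$. All other rates and weights are zero. Then $I_1=e^{-H}/2$ with $H=n^2\int u_1$, and a unit of $H$ costs at least $2/n$. At $\mathbf u\equiv0$, a unit of $H$ has marginal benefit at most $\int_0^1nte^{-nt}dt\le1/n$. Hence $\mathbf u\equiv0$ satisfies the maximum principle, with $J\ge1-1/n$. Patching until $H=2\ln n$ gives $J\le(2+4\ln n)/n$.

### C. Key observations

Let $V_j(t)=\int_0^t\rho_ju_j$ and $Z_i(t)=\int_0^tz_i$. Split the cumulative patch exposure of type $i$ into a healing part and a part that only immunizes:
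$$
H_i=\sum_j\pi_{ji}\bar\beta_{ji}V_j,\qquad A_i=\sum_j(1-\pi_{ji})\bar\beta_{ji}V_j .
$$
Both are continuous and non-decreasing. Since $S_i=S_i^0e^{-Z_i-A_i-H_i}$, integrating (1) gives
$$
I_i(t)=k_i(t)+\sum_j\int_0^tk_{ij}(t,s)I_j(s)\,ds,\tag{2}
$$
where
$$
k_i(t)=I_i^0e^{-H_i(t)-\delta_it},\qquad k_{ij}(t,s)=S_i^0\beta_{ji}e^{-H_i(t)-A_i(s)-Z_i(s)-\delta_i(t-s)} .
$$

We parametrize threshold policies by allowances. For a positive vector $\mathbf y$, let $\mathbf u^{\mathbf y}$ be the policy in which type $j$ patches at full rate until it has spent $y_j$. Let $\theta_j$ be that time, with $\theta_j=T$ if the allowance is never exhausted.

Define non-negative vectors $\Gamma_j(t)\in\mathbb R^M$ as follows. For $t>\theta_j$, put $\Gamma_j(t)=\mathbf e_j/c_j$, where $\mathbf e_j$ is the $j$th unit vector. For $t\le\theta_j$, put $\Gamma_j(t)=0$ in the non-replicative case, and
$$
\Gamma_j(t)=\int_0^t(1-R_j(s))\sum_l\bar\beta_{lj}\Gamma_l(s)\,ds
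$$
in the replicative case.

From here through §III, patching is either non-replicative, or replicative with full healing. Unstarred quantities refer to $\mathbf u^{\mathbf y}$. Starred quantities refer to an arbitrary competing control $\mathbf u^*$, whose spending vector is $\mathbf y^*$.

**Lemma 1.** *For all $j$ and $t$, $\;V_j^*(t)-V_j(t)\le\Gamma_j(t)\cdot(\mathbf y^*-\mathbf y)$.*

*Proof.* Concavity gives $h_j(u)\ge c_ju$, so $V_j^*\le y_j^*/c_j$. For $t>\theta_j$ we have $V_j(t)=y_j/c_j$, and the claim follows.

For $t\le\theta_j$ we have $V_j^*(t)-V_j(t)\le\int_0^t(\rho_j^*-\rho_j)$. In the non-replicative case this integral is zero. In the replicative case $1-R_j=(1-R_j^0)e^{-H_j}$, so
$$
R_j^*-R_j\le(1-R_j)\sum_l\bar\beta_{lj}(V_l^*-V_l).
$$
Let $E(t)$ be the largest positive part of $V_j^*-V_j-\Gamma_j\cdot(\mathbf y^*-\mathbf y)$ over $j$. Then $E(t)\le(\Lambda/T)\int_0^tE$, and Gronwall's inequality gives $E=0$. ∎

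## III. Computing Near-Optimal Thresholds

### A. Numerical framework: tracing infections backward

By iterating (2), one sees that the damage is either zero for every control or positive for every control. It is positive exactly when the infection can reach a type of positive weight. If it is zero, then $\mathbf u\equiv0$ is optimal, so we assume it is positive.

Equation (2) defines a random *infection chain* $(i_0,t_0),\dots,(i_K,t_K)$. Draw $(i_0,t_0)$ with density $w_iI_i(t)/D$. From $(i,t)$, stop with probability $k_i(t)/I_i(t)$, or move to the infector $(j,s)$, $s<t$, with density $k_{ij}(t,s)I_j(s)/I_i(t)$. With $W=T\sum_iw_i$,
$$
\Pr(K\ge n)\le\frac WD\,\frac{b^n}{n!},\tag{3}
$$
so the chain stops almost surely. Its density is
$$
D^{-1}w_{i_0}\,k_{i_K}(t_K)\prod_{m<K}k_{i_mi_{m+1}}(t_m,t_{m+1}).\tag{4}
$$

Set $t_{K+1}=0$. The *excess exposure* of the competitor on links $0,\dots,k$ is
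$$
\Delta_k=\sum_{m\le k}\Big[(H^*_{i_m}-H_{i_m})(t_m)+(A^*_{i_m}-A_{i_m})(t_{m+1})\Big].
$$

The next lemma says what a better policy has to do. It must outpatch the current policy on some initial segment, and it must not fall much more than $b$ behind on the whole chain. The proof is in §III-C.

**Lemma 2.** *For every control $\mathbf u^*$,*
$$
\text{(a)}\quad \mathbb E\,e^{-\max_{0\le k\le K}\Delta_k}\le\frac{D^*}{D},\qquad\qquad\text{(b)}\quad \mathbb E\,e^{-\Delta_K}\le e^b\,\frac{D^*}{D}.
$$

We now turn this into a linear inequality. Define the non-negative vectors
$$
\gamma_i(t,s)=\sum_j\bar\beta_{ji}\big[\pi_{ji}\Gamma_j(t)+(1-\pi_{ji})\Gamma_j(s)\big],\qquad \gamma^m=\gamma_{i_m}(t_m,t_{m+1}).
$$
Put $X_k=\sum_{m\le k}\gamma^m\cdot\mathbf y$ and $X_k^*=\sum_{m\le k}\gamma^m\cdot\mathbf y^*$. Lemma 1 gives
$$
\Delta_k\le X_k^*-X_k.\tag{5}
$$

Fix $0<\varepsilon\le1/2$ and put $L=b+4/\varepsilon$. Let $\mathcal S$ be the set of integer powers of two in $[1/(4L+1),\,1/\varepsilon]$. For $\lambda>0$ define
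$$
\mathbf p^\lambda=\mathbb E\sum_{m\le K}\lambda\gamma^me^{-\lambda X_m},\qquad \mathbf q^\lambda=\mathbb E\sum_{m\le K}\lambda\gamma^me^{-\lambda X_K}.
$$
Finally, let
$$
\mathbf g=\sum_{\lambda\in\mathcal S}\mathbf p^\lambda+\sum_{\lambda=1,\frac12,\frac14,\dots}\mathbf q^\lambda,\qquad N=|\mathcal S|+3=O\Big(\log\frac{2+b}{\varepsilon}\Big).
$$
The vector $\mathbf g$ is non-negative. It depends on $\mathbf y$ but not on the competitor.

**Lemma 3.** *We have $\mathbf g\cdot\mathbf y\le N$. Every control with $D^*\le e^{-3\varepsilon}D$ satisfies $\mathbf g\cdot\mathbf y^*\ge\varepsilon/7$.*

*Proof.* With $X_{-1}=0$,
$$
\sum_m\lambda(X_m-X_{m-1})e^{-\lambda X_m}\le\int_0^\infty\lambda e^{-\lambda x}dx=1,
$$
so $\mathbf p^\lambda\cdot\mathbf y\le1$. Also $\mathbf q^\lambda\cdot\mathbf y=\mathbb E[\lambda X_Ke^{-\lambda X_K}]$. Summing over powers of two, the terms with $\lambda X_K\le1$ contribute at most $2$. The others contribute at most $\sum_{n\ge0}2^ne^{-2^n}<1$. This proves the first claim.

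Now suppose $D^*\le e^{-3\varepsilon}D$. Lemma 2 and Markov's inequality give
$$
\Pr\big(\max_k\Delta_k\le\varepsilon\big)\le e^{-2\varepsilon},\qquad\Pr(\Delta_K\le-L)\le e^{b-L}\le\varepsilon/4 .
$$
Since $1-e^{-2\varepsilon}\ge5\varepsilon/4$, with probability at least $\varepsilon$ neither event occurs. In that case (5) yields
$$
X_k^*\ge X_k+\varepsilon\ \text{ for some }k,\qquad X_K^*\ge X_K-L .
$$
We show that each such chain contributes at least $1/7$ to the random variable whose mean is $\mathbf g\cdot\mathbf y^*$. Note that $\sigma e^{-\sigma}>2/7$ for $\sigma\in[1/2,1]$.

*Case $X_K<2L$.* Choose a power of two $\lambda$ with $\sigma:=\lambda(X_k+\varepsilon)\in(1/2,1]$. Then $\lambda\in\mathcal S$. The contribution to $\mathbf p^\lambda\cdot\mathbf y^*$ is at least $\lambda X_k^*e^{-\lambda X_k}\ge\sigma e^{-\sigma}$.

*Case $X_K\ge2L$.* Here $X_K^*\ge X_K/2$. Choose a power of two $\lambda\le1$ with $\sigma:=\lambda X_K\in(1/2,1]$. The contribution to $\mathbf q^\lambda\cdot\mathbf y^*$ is at least $\sigma e^{-\sigma}/2$. ∎

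The vector $\mathbf g$ is obtained by integrating linear equations alongside (1), so no sampling is needed. The Appendix proves the following.

**Lemma 4.** *One can compute a number $d_0\ge2^{-\mathrm{poly}}$ such that $D(\mathbf u)\ge d_0$ for all $\mathbf u$. For rational $\mathbf y$ with all $y_j\ge1/M$, the quantities $D$, $C$ and $\mathbf g$ can be computed to polynomially many bits in polynomial time.*

### B. The algorithm and its guarantee

**Theorem 1.** *Consider non-replicative patching, or replicative patching with full healing, with the objective of §II-B. There are deterministic polynomial-time algorithms for the following tasks.*

*(a) Given $B>0$ and $0<\varepsilon_0\le1$, find a threshold policy $\mathbf u$ with*
$$
D(\mathbf u)\le(1+\varepsilon_0)\inf_{C(\mathbf u^*)\le B}D(\mathbf u^*),\qquad C(\mathbf u)=O\Big(\frac1{\varepsilon_0}\log\frac{2+b}{\varepsilon_0}\Big)B .
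$$

*(b) Find a threshold policy with $J(\mathbf u)=O(\log(2+b))\,J_{\rm opt}$.*

*The implied constants are absolute.*

*Proof.* (a) Rescale the patching costs so that $B=1$. Put $\varepsilon=\varepsilon_0/8$, $\alpha=28N/\varepsilon$ and $\Sigma=\{\mathbf x\ge0:\sum_jx_j\le1\}$. Starting from $\mathbf x=0$, repeat the following $M^2+1$ times.

1. Set $y_j=\alpha(x_j+1/M)$ and evaluate $\mathbf u^{\mathbf y}$.
2. Compute $\tilde{\mathbf g}$ within Euclidean distance $1/2$ of $\hat{\mathbf g}=28\mathbf g/\varepsilon$.
3. Replace $\mathbf x$ by the Euclidean projection of $\mathbf x+\tilde{\mathbf g}/(2M^2)$ onto $\Sigma$.

Return a visited policy whose damage is within a factor $e^\varepsilon$ of the least damage visited. Its patching cost is at most $2\alpha$. By Lemma 4 the running time is polynomial.

Fix $\mathbf u^*$ with $C(\mathbf u^*)\le1$, so that $\mathbf y^*\in\Sigma$. The bound $\mathbf g\cdot\mathbf y\le N$ gives $\hat{\mathbf g}\cdot\mathbf x\le1$ and $\|\hat{\mathbf g}\|_1\le M$. In any round with $D\ge e^{3\varepsilon}D^*$, Lemma 3 also gives $\hat{\mathbf g}\cdot\mathbf y^*\ge4$. Since $\Sigma$ has diameter at most $\sqrt2$,
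$$
\tilde{\mathbf g}\cdot(\mathbf y^*-\mathbf x)\ge2,\qquad\|\tilde{\mathbf g}\|_2\le2M .
$$
Projection does not increase the distance to $\mathbf y^*$. Such a round therefore lowers $\|\mathbf x-\mathbf y^*\|_2^2$ by at least $2/M^2-1/M^2=1/M^2$. This squared distance starts at most $1$, so some round has $D<e^{3\varepsilon}D^*$. The output has damage at most $e^{4\varepsilon}D^*\le(1+\varepsilon_0)D^*$.

(b) Run (a) with $\varepsilon_0=1$ for $B=d_0,2d_0,4d_0,\dots$, up to the first value that is at least $W$. Keep a policy whose $J$ is within a factor two of the best found. A control with $C(\mathbf u^*)>W$ is worse than not patching. For any other control, some tried $B$ satisfies
$$
C(\mathbf u^*)\le B\le2\max\{d_0,C(\mathbf u^*)\}\le2J(\mathbf u^*).
$$
That run returns a policy with $J=O(\log(2+b))\,J(\mathbf u^*)$. ∎

The operator need not know where the outbreak starts or how it spreads.

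**Corollary 1.** *Take an explicit list of scenarios, all non-replicative or all replicative with full healing, that share $T$, $\mathbf R^0$, $\bar\beta$ and the $h_j$. Theorem 1 holds with $D$ replaced by the worst-case damage, and $b$ and $\Lambda$ by their maxima over the list.*

*Proof.* The policy $\mathbf u^{\mathbf y}$ and the spending of every control are the same in all scenarios. In Step 2, use a scenario whose current damage is within $e^\varepsilon$ of the worst. The same argument applies, and $e^{5\varepsilon}\le1+\varepsilon_0$. ∎

### C. Proof of Lemma 2

For non-negative measures or densities on $[0,T]$, write $\mu\succeq\mu'$ if $\mu[0,\tau]\ge\mu'[0,\tau]$ for every $\tau$. We use one elementary fact.

**Property 1.** *If $\varphi\ge0$ is continuous and non-increasing, then $\varphi\mathbf 1_{[0,\tau]}$ is a non-negative mixture of the indicators $\mathbf 1_{[0,\tau']}$ with $\tau'\le\tau$.*

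Thus $\succeq$ is preserved under multiplication by such a $\varphi$. It is also preserved under sums and under convolution with a non-negative kernel.

*Proof of (a).* Let $G=e^{-\max_k\Delta_k}$, and let $\mathbb E_{i,t}$ refer to the chain started at $(i,t)$. Put
$$f_i^n(t)=I_i(t)\,\mathbb E_{i,t}[G;\,K<n],$$
read as zero when $I_i(t)=0$. We show by induction that $I_i^*\succeq f_i^n$ for all $i$. This is trivial for $n=0$. Assume it for $n$, and set
$$
\hat z_i(s)=\sum_j\beta_{ji}I_j(s)\,\mathbb E_{j,s}[\min(1,G);\,K<n],\qquad \hat Z_i(\tau)=\int_0^\tau\hat z_i .
$$
Then $0\le\hat z_i\le z_i$ and $z_i^*\succeq\hat z_i$. Consequently
$$
\int_0^\tau e^{-Z_i^*}z_i^*=1-e^{-Z_i^*(\tau)}\ge1-e^{-\hat Z_i(\tau)}=\int_0^\tau e^{-\hat Z_i}\hat z_i\ge\int_0^\tau e^{-Z_i}\hat z_i .\tag{6}
$$

If the chain stops at once, then $G=e^{-\Delta_0}$. Otherwise $G=e^{-\Delta_0}\min(1,G')$, where $G'$ is the same functional of the remaining chain. Conditioning on the first step gives
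$$
f_i^{n+1}(t)=e^{-H_i^*(t)}\Big[I_i^0e^{-\delta_it}+S_i^0\int_0^te^{-\delta_i(t-s)}e^{-A_i^*(s)}\,e^{-Z_i(s)}\hat z_i(s)\,ds\Big].
$$
By (2), $I_i^*$ is the same expression with $e^{-Z_i^*}z_i^*$ in place of $e^{-Z_i}\hat z_i$. Every operation in the expression preserves $\succeq$, so (6) completes the induction. Integrating over $[0,T]$, summing with weights $w_i$ and letting $n\to\infty$ gives $D^*\ge D\,\mathbb EG$.

*Proof of (b).* Let $\bar I$ solve the starred equation (2) with the factors $e^{-Z_i^*}$ deleted, and let $\bar D$ be its damage. This equation is linear. Comparing its Neumann series with (4) term by term gives
$$\bar D\ge D\,\mathbb Ee^{-\Delta_K}.$$
It remains to show $\bar D\le e^bD^*$. Only the competitor is involved, so we drop the stars. Put $\nu=b/T$.

Let $\mu_i$ be the measure with an atom $I_i^0$ at zero and density $S_i^0e^{-A_i-Z_i}z_i$. Its total mass is at most $1$, and
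$$
I_i(t)=e^{-H_i(t)}\int_{[0,t]}e^{-\delta_i(t-s)}\mu_i(ds).\tag{7}
$$
Define iterates starting from $\bar\mu^0=0$. Obtain $\bar I^n$ from $\bar\mu^n$ by (7), and put $\bar z_i^n=\sum_j\beta_{ji}\bar I_j^n$. Let $\bar\mu_i^{n+1}$ have atom $I_i^0$ and density $S_i^0e^{-A_i}\bar z_i^n$. Then $\bar I^n\uparrow\bar I$. We claim that
$$
\bar\mu_i^n[0,\tau]\le e^{\nu\tau}\mu_i[0,\tau]\quad\text{for all }i,\tau.\tag{8}
$$

This is clear for $n=0$. Assume it for $n$, and fix $\tau$. Integrating (7) according to the age $a=t-s$ of the infection,
$$
\int_0^\tau I_j=\int_0^\tau m_j(a)\,da,\qquad m_j(a)=e^{-\delta_ja}\int_{[0,\tau-a]}e^{-H_j(s+a)}\mu_j(ds)\le1 .
$$
The same identity for $\bar I_j^n$, together with (8) and Property 1, gives
$$
\int_0^\tau\bar I_j^n\le\int_0^\tau e^{\nu(\tau-a)}m_j(a)\,da.\tag{9}
$$
The function $m=\sum_j\beta_{ji}m_j$ is at most $\nu$ and has integral $Z_i(\tau)$. Hence
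$$
\int_0^\tau\bar z_i^n\le e^{\nu\tau}\int_0^\tau m(a)e^{-\int_0^am}\,da=e^{\nu\tau}\big(1-e^{-Z_i(\tau)}\big)=e^{\nu\tau}\int_0^\tau e^{-Z_i}z_i .
$$
This holds for every $\tau$. Applying Property 1 with $\varphi=e^{-A_i}$ and adding the atom proves (8) for $n+1$. Finally, (9) at $\tau=T$ gives $\int_0^T\bar I_j\le e^b\int_0^TI_j$. ∎

## IV. A Matching Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every sufficiently large constant $b_0$, it is NP-hard to approximate $J_{\rm opt}$ within $c\log b_0$ on instances with $b\le b_0$. This holds with linear patching costs, $\delta_i=0$, and $\Lambda$ bounded in terms of $b_0$. It holds for either patching mode and for any common value of the $\pi_{ji}$.*

We reduce from Label Cover. An instance is a bipartite graph with edge set $E$, an alphabet $[r]$, and a map $\phi_e:[r]\to[r]$ for each edge $e=(v,v')$. A labeling satisfies $e$ if $\phi_e$ sends the label of $v$ to the label of $v'$. By the PCP theorem [14] and parallel repetition [15], for each $\eta\in(0,1/2)$ there is an $r\le\eta^{-O(1)}$ for which it is NP-hard to distinguish two cases:

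- all edges can be satisfied;
- at most a fraction $\eta$ can be satisfied.

Fix an integer $k$ and take $\eta=1/(4k^2)$. Let $\ell$ be the least power of two with $2^\ell\ge4k(2k)^r$, so that $\ell=k^{O(1)}$. Put
$$
T=1,\qquad n=2^{2k+1}\ell,\qquad q=\log_2n,\qquad\beta=4n^2\le n^3,\qquad\tau=\frac{n^{-4n}}{2\beta}.
$$

### A. A path that computes a disjunction

A *server* is a type with $R^0=I^0=1/2$ and weight zero that has no malware links and receives no patches. Its *effort* is $V(T)/\tau$. Patching on $[0,2\tau]$ therefore gives effort $1$.

Given groups of servers $\mathcal G_1,\dots,\mathcal G_{2k}$, build a path of types $n\to n-1\to\dots\to0$, with malware rate $\beta$ on each link. Type $n$ is entirely infected and the others are entirely susceptible. Type $p_m=2^m\ell$ is the $m$th *gate*. Each server in $\mathcal G_m$ patches it at rate $4qp_m/\tau$. There are no other patch links.

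**Lemma 5.** *(a) If some server in some group patches at full rate on $[0,2\tau]$, then $\int_0^1I_0\le2^{-\ell}$.*

*(b) If every group has total effort at most $1/12$, then $\int_0^1I_0\ge1/4$.*

*Proof.* (a) Suppose the server lies in $\mathcal G_m$. Up to time $2\tau$ the gate has $I_{p_m}\le2\beta\tau$, and $S_{p_m}(2\tau)\le e^{-4qp_m}$. Since $S+I$ never increases, $I_{p_m}\le2n^{-4p_m}$ throughout. Each link multiplies $\sup I$ by at most $\beta\le n^3$. Hence $I_0\le2n^{-p_m}\le2^{-\ell}$.

(b) Suppose $I_{p+1}\ge a$ on $[t,1]$, and type $p$ has total exposure $x=H_p(1)+A_p(1)$. By (2), on $[t+1/(2n),1]$,
$$
I_p\ge e^{-x}(1-e^{-2na})\ge e^{-x}\min\{1/2,\,na\}.\tag{10}
$$
At gate $m$ we have $x\le qp_m/3$, so $e^{-x}\ge n^{-p_m/2}$. At least $p_m/2$ links separate this gate from the next gate, or from type $0$. By induction down the path, the minimum in (10) equals $1/2$ at every gate and at type $0$. Thus $I_0\ge1/2$ on $[1/2,1]$. ∎

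### B. Proof of Theorem 2

For each vertex $v$ and label $a$, create a server $(v,a)$ with linear cost $\deg(v)/|E|$ per unit of effort. For each edge $e=(v,v')$ and each map $\chi:[r]\to[2k]$, create a path with groups
$$
\mathcal G_m=\begin{cases}\{(v,a):\chi(\phi_e(a))=m\},&m\le k,\\ \{(v',a):\chi(a)=m\},&m>k.\end{cases}
$$
Give type $0$ of each path weight $4k/|E|$, and all other types weight zero. Path types have price $c_j=1$. Only servers have outgoing patch links, so replication has no effect. For fixed $k$, the construction has polynomial size and $\Lambda$ is bounded.

*Completeness.* Given a satisfying labeling, let the servers of the chosen labels patch on $[0,2\tau]$. This costs $2$. On the path for $(e,\chi)$, if $v'$ has label $a$, then $\mathcal G_{\chi(a)}$ contains an active server. By Lemma 5(a), the total damage is at most $4k(2k)^r2^{-\ell}\le1$. Hence $J_{\rm opt}\le3$.

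*Soundness.* Suppose a control has $J<k/48$. Let $x_{v,a}$ be the efforts, and put $x_v=\sum_ax_{v,a}$. The servers' cost is the average of $x_v+x_{v'}$ over the edges.

Call an edge *bad* if $x_v+x_{v'}>k/24$, or if one of its paths has all group efforts at most $1/12$. By Lemma 5(b), each bad edge contributes at least $k/(24|E|)$ to $J$. More than half the edges are therefore good.

Consider a good edge. Give each $a\in[r]$ the left mass $\sum_{\phi_e(a')=a}x_{v,a'}$ and the right mass $x_{v',a}$. We claim that some $a$ has both masses above $1/24$.

Otherwise, take the labels in turn. Send each to a side on which its mass is at most $1/24$, and place it in the currently lightest of the $k$ groups on that side. That group has effort at most $1/24$ beforehand. All groups thus finish with effort at most $1/12$. This defines a map $\chi$ that makes the edge bad, a contradiction.

Now label each vertex $v$ independently, choosing $a$ with probability $x_{v,a}/x_v$, or arbitrarily if $x_v=0$. Each good edge is satisfied with probability at least $1/k^2$. Some labeling therefore satisfies a fraction greater than $1/(2k^2)>\eta$ of the edges.

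It is thus NP-hard to distinguish $J_{\rm opt}\le3$ from $J_{\rm opt}\ge k/48$. Since $b=\beta=2^{O(k)}$, we may take $k=\Omega(\log b_0)$. ∎

## V. Replicative Patching Without Full Healing

If a patch cannot heal, the malware can destroy its future dispatchers. Lemma 1 does not account for this effect, and the next theorem shows that the obstruction is real.

**Theorem 3.** *For replicative patching with $\pi_{ji}\in\{0,1\}$ and linear costs, there is an absolute $c>0$ such that approximating $J_{\rm opt}$ within $c\log M$ is NP-hard. This holds with $b=16$ and $\Lambda$ polynomial in $M$.*

*Proof.* Set Cover with at most $n$ elements and $n$ sets is NP-hard to approximate within $\Omega(\log n)$ [16]. Assume $n$ is large, and put
$$
T=1,\quad \tau=10^{-3},\quad d=\lceil3\log_2n\rceil,\quad \omega=d^{-2}3^{-d},\quad\kappa=\omega d^d/d! .
$$
For each set $v$, create the following types.

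- A server, as in §IV-A, with unit cost per unit of effort.
- An entirely infected *source*, healed by the server at rate $5/\tau$ with $\pi=1$.
- A relay $0$ with $R^0=\omega$ and no malware links.
- Entirely susceptible relays $1,\dots,d$. Each is infected by the source at rate $16$, and patched by the preceding relay at rate $d$ with $\pi=0$.

All types other than servers have price $1/M$, so together they spend at most $1$.

Let $Z$ be the common cumulative infection pressure on relays $1,\dots,d$, and put $\sigma(t)=\int_0^te^{-Z}$. The relays obey
$$\dot R_l=d\,e^{-Z-A_l}R_{l-1}u_{l-1}.$$
Hence $R_l\le\omega(d\sigma)^l/l!$ and $A_l\le d\omega e^d\le1/d$. It follows that $R_d\le\kappa\sigma^d$ always, and that $R_d\ge\kappa\sigma^d/e$ when the relays patch at full rate. There are two cases of interest.

- If the server's effort is at most $1/8$, the source stays at least half infected. Then $\sigma\le1/8$ and $V_d(1)\le\kappa8^{-d}$.
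- If the server patches on $[0,2\tau]$, then $Z\le16(2\tau+e^{-5})<0.14$, so $\sigma\ge1/4$ for $t\ge0.3$. With the relays at full rate, $V_d(1/2)\ge\kappa4^{-d}/14$.

For each element, create a malware path of $d$ links with rate $1$, starting from an entirely infected type and otherwise susceptible. Its last type has weight $8n(d+1)!$, and these are the only nonzero weights. For every set containing the element, relay $d$ of that set heals this last type at rate $8^d/(\kappa n)$ with $\pi=1$.

On an unpatched path, $I_{l-1}-I_l\le\dot I_l\le I_{l-1}$. By (2), the last type, with exposure $H$, therefore satisfies
$$
e^{-1-H(t)}\,t^d/d!\le I(t)\le e^{-H(t)}\,t^d/d! .
$$
If all sets containing the element have effort at most $1/8$, then $H\le1$, and its damage is at least $8n/e^2>n$. If one of them is in the second case above, then $H(1/2)\ge2^d/(14n)\ge d$. Its damage is then at most $8n(2^{-d-1}+e^{-d})\le1/n$.

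Let $s\le n$ be the size of a minimum cover. Activating a minimum cover gives $J_{\rm opt}\le s+2$. Under any control with $J\le n$, the sets with effort above $1/8$ form a cover. Hence $J_{\rm opt}\ge s/8$. Finally, $M=O(n\log n)$, and all rates are polynomial in $n$ because $8^d/\kappa\le d^224^d$. ∎

## VI. Conclusion and Future Work

With linear damage and concave costs, and unless P = NP, the best polynomial-time approximation factor for clustered patching is of order $\log b$ for large $b$. This holds for non-replicative patching and for replicative patching with full healing. In these cases the achievable factor is set by the number of malware generations, however many types the network has.

We have not optimized the constants, and practical use would require better ones. Other open questions are the exact approximability of replicative patching with partial healing, the extension to nonlinear damage and convex costs, and whether symmetric contact rates permit a constant factor.

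## Appendix: Proof of Lemma 4

*The lower bound on damage.* Since the damage is positive, there are distinct types $i_0,\dots,i_K$ with
$$
\Pi=w_{i_0}I_{i_K}^0\prod_{m<K}S_{i_m}^0\beta_{i_{m+1}i_m}>0 .
$$
They can be found by graph search. Each exponential factor in the kernels of (2) is at least $e^{-\Lambda}$. Every control therefore has damage at least
$$d_0=\Pi\,3^{-M\lceil\Lambda\rceil}\,T^{K+1}/(K+1)! .$$

*Truncating the sum over scales.* Lemma 1 with $\mathbf u^*\equiv0$ gives $\Gamma_j\cdot\mathbf y\le V_j\le T$. Hence $\gamma_i\cdot\mathbf y\le\Lambda$ and $\|\gamma_i\|_1\le M\Lambda$. By (3),
$$\|\mathbf q^\lambda\|_1\le\lambda M\Lambda We^b/d_0 .$$
Polynomially many values of $\lambda$ thus determine $\mathbf g$ to the required accuracy.

*The equations for one scale.* Let $F_i(t)$, $\mathbf P_i(t)$ and $\mathbf Q_i(t)$ be $I_i(t)$ times the $\mathbb E_{i,t}$-means of
$$
e^{-\lambda X_K},\qquad\sum_m\lambda\gamma^me^{-\lambda X_m},\qquad\sum_m\lambda\gamma^me^{-\lambda X_K},
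$$
respectively. Put $\tilde k_i=k_ie^{-\lambda\gamma_i(t,0)\cdot\mathbf y}$ and $\tilde k_{ij}=k_{ij}e^{-\lambda\gamma_i(t,s)\cdot\mathbf y}$. Conditioning on the first step gives
$$
\begin{aligned}
F_i(t)&=\tilde k_i+\sum_j\int_0^t\tilde k_{ij}F_j(s)\,ds,\\
\mathbf P_i(t)&=\lambda\tilde k_i\gamma_i(t,0)+\sum_j\int_0^t\tilde k_{ij}\big[\lambda\gamma_i(t,s)I_j(s)+\mathbf P_j(s)\big]ds,\\
\mathbf Q_i(t)&=\lambda\tilde k_i\gamma_i(t,0)+\sum_j\int_0^t\tilde k_{ij}\big[\lambda\gamma_i(t,s)F_j(s)+\mathbf Q_j(s)\big]ds .
\end{aligned}
$$
Then $\mathbf p^\lambda=D^{-1}\int_0^T\sum_iw_i\mathbf P_i$, and $\mathbf q^\lambda$ is obtained in the same way from the $\mathbf Q_i$.

*Integration.* Rescale time so that $T=1$. The vector $\gamma_i(t,s)$ is a function of $t$ plus a function of $s$. The kernel $\tilde k_{ij}$ is the product of a function of $t$, a function of $s$, and $e^{-\delta_i(t-s)}$. Take the resulting integrals and exponential factors as additional unknowns. Between consecutive thresholds, these equations, (1) and the equations for $\Gamma_j$ then form a polynomial differential system of bounded degree. Its dimension, coefficients and solution are polynomially bounded, because $\lambda\le1/\varepsilon$ and $F_i,\ \mathbf P_i\cdot\mathbf y,\ \mathbf Q_i\cdot\mathbf y\le1$.

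The solution on each such interval is therefore analytic and polynomially bounded on discs of inverse-polynomial radius. Its Taylor coefficients are computable recursively. With steps of half that radius, $n$ terms give local error $2^{-n}\mathrm{poly}$. Gronwall's inequality bounds the total amplification of errors by $2^{\mathrm{poly}}$.

*Locating the thresholds.* In the non-replicative case they are rational. In the replicative case, a threshold $\theta_j<T$ solves $\int_0^{\theta_j}R_j=y_j/c_j$. The integral is convex in its upper limit and vanishes at zero, so
$$
\Big|\int_0^tR_j-\frac{y_j}{c_j}\Big|\ge\frac{y_j}{c_jT}\,|t-\theta_j| .
$$
Bisection locates the thresholds in order, and each amplifies the error by at most $2^{\mathrm{poly}}$. There are at most $M$ of them, so polynomially many working bits suffice. Finally, $C=\sum_jc_jV_j(T)$. ∎
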